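\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\avec}{{\bf a}}
\newcommand{\cvec}{{\bf c}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathit{Prob}}

\begin{document}

\title{On the Size of Boolean Threshold Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{encoder} of an autoencoder has to map the given input vectors to distinct vectors of lower dimension. In this paper we determine, for all $n$ and $D$ and up to logarithmic factors, how many Boolean threshold functions are needed to do so in a single step for an arbitrary set of $n$ binary vectors of dimension $D$. The answer is $\min\{n^{1/3},\sqrt{D\log n}\}$. In particular, $O(n^{1/3})$ hyperplanes separate any $n$ vertices of a hypercube, whatever its dimension, and the exponent $1/3$ is optimal. Our bounds match up to a constant factor when $n$ is polynomial in $D$ and at least $D^{3/2}\log^2D$, and for all $n\geq D^2$ if a small probability of error is permitted. We also treat encoders with any number of layers. When $n$ is polynomial in $D$, the optimal number of nodes for compression to $d$ bits is, up to a constant factor, the single-step optimum plus $n/\sqrt{d2^d}$. Compression to the smallest possible dimension takes $\Theta(\sqrt{n/\log n})$ nodes, for every $D>\lceil\log n\rceil$.
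\end{abstract}

\section{Introduction}

Autoencoders are among the standard tools for dimensionality reduction \cite{hinton06}. They pass their input through an \emph{encoder}, which produces a short code, and then through a \emph{decoder}, which reconstructs the input from the code. A basic question is how the attainable compression depends on the numbers of layers and nodes.

Melkman, Guo, Ching, Liu and Akutsu \cite{melkman20} posed this question for layered \emph{Boolean threshold networks} (BTNs). Given a set $X_n$ of $n$ different $D$-dimensional binary vectors, they call a BTN a \emph{perfect encoder} if it is injective on $X_n$. They proved that there is always a two-layer perfect encoder, that is, a single list of threshold functions, with $O(\sqrt D\log n)$ output nodes. Since $n$ vectors can be told apart on $n-1$ of their coordinates, this also gives the dimension-free bound $O(\sqrt n\log n)$. They further constructed a four-layer encoder with $O(\sqrt n+D)$ nodes and $\lceil\log n\rceil$ outputs, and asked for lower bounds and for smaller networks. Akutsu and Melkman \cite{akutsu21} subsequently obtained close upper and lower bounds for the decoder, and left lower bounds for the encoder as an open problem.

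The two-layer case is the basic one, because two vectors that are not distinguished by the first layer of threshold functions cannot be distinguished later. In geometric terms it asks how many hyperplanes are needed to separate $n$ vertices of the cube. About $n/D+\log D$ hyperplanes suffice for points in general position \cite{boland95}, but binary vectors may be far from general position, and arbitrary real vectors may need $\Omega(n)$ hyperplanes in every dimension. Har-Peled and Jones \cite{harpeled17} treat random points in a fixed dimension. The same issue arises in work on memorization: Rajput et al.\ \cite{rajput21} separate unit vectors at mutual distance at least $\eta$ by $O(\eta^{-1}\log n)$ random hyperplanes, and Harel et al.\ \cite{harel24} study the cost of the first layer for binary inputs. For polynomially many vectors, a lower bound of order $\sqrt D$ follows by sampling edges of the cube, since a hyperplane cuts an $O(1/\sqrt D)$ fraction of them \cite{oneil71}. Much stronger bounds are now known for slicing \emph{all} edges \cite{xie26}, but for the whole cube the encoding problem has the trivial answer $D$.

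In this paper we show that the number $W(n,D)$ of output nodes required by a two-layer encoder satisfies
\[
\Omega\!\left(\frac{\mu}{\sqrt{\log 2\mu}}\right)\leq W(n,D)\leq O\!\left(\mu\,(\log 2\mu)^{3/2}\right),
\qquad \mu=\min\{n^{1/3},\sqrt{D\log n}\},
\]
for all $n\leq 2^D$. Sharper bounds for the individual ranges are listed in Table~\ref{tbl:summary}. They show that the bound $O(\sqrt D\log n)$ of \cite{melkman20} is optimal when $n=D^a$ for a fixed $a>3/2$, and that it can be improved by polynomial factors on both sides of this range. For instance, for $n=D$ the right exponent of $D$ is $1/3$ rather than $1/2$. For $n=2^{\sqrt D}$, where the earlier bound gives no compression, it is $3/4$.

\begin{table}[t]
\begin{small}
\begin{center}
\caption{Summary of Results. Here $a$ is any constant.}
\label{tbl:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|lll|}
\hline
& number of nodes & type & constraint\\
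\hline
Theorem \ref{t:cube} & $O(n^{1/3})$ & 2 layers & none\\
Theorem \ref{t:lower} & $\Omega((n/\log n)^{1/3})$ & 2 layers & $n\leq D^{3/2}$\\
Corollary \ref{c:two} & $\Theta(\sqrt D\log(2n/D^{3/2}))$ & 2 layers & $D^{3/2}\log^2D\leq n\leq D^a$\\
Theorem \ref{t:multi} & $O(\sqrt{D\log n\log D}\,\log\log n)$ & 2 layers & $n\geq D^2$\\
Corollary \ref{c:two} & $\Theta(\sqrt{D\log n\log(2D/\log n)})$ & 2 layers, small error & $n\geq D^2$\\
\hline
Corollary \ref{c:deep} & $\Theta(W(n,D)+n/\sqrt{d2^d})$ & any depth, $d$ outputs & $n\leq D^a$, $\lceil\log n\rceil\leq d<D$\\
Corollary \ref{c:deep} & $\Theta(\sqrt{n/\log n})$ & any depth, $d$ outputs & $d=\lceil\log n\rceil<D$\\
\hline
\end{tabular}
\end{center}
\end{small}
\end{table}

The main tool for the bound $O(n^{1/3})$ is a substitute for the ham sandwich theorem that requires no general position: among any $K$ sets of binary vectors, $\Omega(K^{2/3})$ can be split in a balanced way by one hyperplane. The main tool for the lower bounds is an estimate of the entropy of a threshold function on a randomly placed cluster of vectors. Finally, by combining the two-layer results with known techniques from hashing and circuit synthesis, we obtain the trade-off between the size of an encoder of any depth and the length of its code.

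\section{Problem Definitions}

We follow the notation of \cite{melkman20}. The \emph{Boolean threshold function} $[\avec\cdot\xvec\geq\theta]$ has value 1 if the inequality holds and 0 otherwise. We allow real weights. This is no more general than using integers, since one can lower $\theta$ slightly, approximate by rationals, and scale. In a BTN every node outside the input layer computes a threshold function of the preceding layer. The input layer is included in the count of layers but not in the count of nodes.

Throughout, $D\geq2$, $2\leq n\leq 2^D$, and $X_n$ is a set of $n$ vectors in $\{0,1\}^D$. We write $\log$ for $\log_2$, $\oplus$ for coordinatewise addition modulo 2, and $H$ for entropy in bits. Distances between binary vectors are Hamming distances. Implied constants are absolute unless stated otherwise.

\begin{definition}
A BTN $\fvec$ is a \emph{perfect encoder} for $X_n$ if it is injective on $X_n$. We denote by $W(n,D)$ the least $d$ such that every $X_n$ has a two-layer perfect encoder with $d$ output nodes.
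\end{definition}

\begin{definition}
We denote by $W_\delta(n,D)$ the least $d$ such that, for every $X_n$ and every probability distribution on it, some two-layer BTN with $d$ output nodes is injective on a subset of probability at least $1-\delta$.
\end{definition}

\begin{definition}
For $d\geq\lceil\log n\rceil$ we denote by $N(n,D,d)$ the least $N$ such that every $X_n$ has a perfect encoder, with any number of layers, that has at most $d$ output nodes and at most $N$ nodes.
\end{definition}

Clearly $W_\delta(n,D)\leq W(n,D)$. To prove a lower bound it suffices to exhibit a set of \emph{at most} $n$ vectors of dimension \emph{at most} $D$, because we can append zero coordinates and add vectors. The \emph{cells} of a list of threshold functions are the classes of vectors of $X_n$ on which all the functions agree.

\begin{example}\label{ex:star}
Let $X_D$ consist of the $D$ neighbors of a binary vector $\cvec$. The functions
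\[
f_j(\xvec)=\Big[\sum_{i:\ \text{bit $j$ of $i$ is }1}(x_i\oplus c_i)\geq1\Big],\qquad 0\leq j<\lceil\log D\rceil,
\]
are threshold functions, since $x_i\oplus c_i$ is $x_i$ or $1-x_i$. They output the index $i\in\{0,\ldots,D-1\}$ of the flipped coordinate. Thus one such set is easy to encode, but the encoder depends on $\cvec$. Our hard instances will be unions of many sets of this kind.
\end{example}

We use two classical facts.
\begin{enumerate}
\item[(F1)] Threshold functions induce at most $2n^D$ different functions on a set of at most $n$ points of $\R^D$ \cite{cover65}.
\item[(F2)] If $|b_1|,\ldots,|b_t|\geq\beta>0$ and $\yvec$ is uniform in $\{0,1\}^t$, then $\sum_i b_iy_i$ lies in a given half-open interval of length $\beta$ with probability at most $\binom{t}{\lfloor t/2\rfloor}2^{-t}\leq1/\sqrt t$ \cite{erdos45}.
\end{enumerate}
We also use random hyperplanes with a uniform threshold, cf.\ \cite{dirksen21}. If $\gvec$ is a standard Gaussian vector and $\vvec\neq0$, the bound $1/\sqrt{2\pi}$ on the normal density gives
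\begin{equation}\label{e:small}
\Prob\big(|\gvec\cdot\vvec|<\|\vvec\|_2/16\big)<1/20.
\end{equation}

\begin{lemma}\label{l:random}
Let $f(\xvec)=[\gvec\cdot\xvec\geq\theta]$, where $\gvec\in\R^r$ is standard Gaussian and $\theta$ is independent and uniform in $I=[-10\sqrt r,10\sqrt r]$.
\begin{enumerate}
\item If $\xvec,\yvec\in\{0,1\}^r$ are at distance $j$, then $f(\xvec)\neq f(\yvec)$ with probability at least $\sqrt j/(400\sqrt r)$.
\item If $S\subseteq\{0,1\}^r$ and $|S|\geq2$, then with probability at least $1/(400\sqrt r)$ the function $f$ takes each of its two values on at least $|S|/8$ vectors of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a pair at distance $j\geq1$ \emph{good} if $\gvec\cdot\xvec$ and $\gvec\cdot\yvec$ lie in $I$ and differ by at least $\sqrt j/16$. By (\ref{e:small}) and Chebyshev's inequality a pair is good with probability at least $0.93$. In that case $\theta$ falls between the two projections with probability at least $\sqrt j/(320\sqrt r)$. This proves the first assertion.

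By Markov's inequality, with probability at least $0.86$ at least half of the pairs of distinct vectors of $S$ are good. Sort $S$ by $\gvec\cdot\xvec$, and discard the first $\lceil|S|/8\rceil-1$ and the last $\lceil|S|/8\rceil-1$ vectors. Fewer than half of the pairs contain a discarded vector, so a good pair remains. Any $\theta$ between its two projections leaves at least $|S|/8$ vectors on each side.
\end{proof}

\section{How Far Can Two Layers Compress?}

This section contains the upper bounds for two-layer encoders. The first is independent of the dimension. The second covers the transition at $n=D^{3/2}$, and the last two are intended for large $n$.

\begin{theorem}\label{t:cube}
Given $X_n$ and a real number $K\geq1$, there are $O(K^{1/3})$ threshold functions all of whose cells have at most $\max\{1,n/K\}$ vectors. In particular, $W(n,D)=O(n^{1/3})$.
\end{theorem}

We say that a threshold function \emph{splits} a set $S$ if it takes each of its two values on at least $|S|/96$ vectors of $S$. The Theorem rests on the following Lemma.

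\begin{lemma}\label{l:split}
Given $K$ subsets of $\{0,1\}^D$, each with at least two elements, there is a threshold function that splits $\Omega(K^{2/3})$ of them.
\end{lemma}
\begin{proof}
One set can always be split, by Lemma \ref{l:random}, so assume that $K\geq100$. Put $s=\lceil K^{2/3}\rceil\leq K/4$. In this proof we identify a binary vector $\xvec$ with $(1,\xvec)\in\R^{D+1}$. Threshold functions then have the form $[\wvec\cdot\xvec\geq0]$, and no two different binary vectors are proportional.

For a linear subspace $B$, call a set $S$ \emph{$B$-thin} if there is an $\xvec\in S$ such that $B+\R\xvec$ contains at least $|S|/6$ vectors of $S$.

\smallskip
\noindent\emph{Case 1: for every $B$ of dimension at most $s$, fewer than $K/2$ of the sets are $B$-thin.}

Sample $s$ of the sets, $S_1,\ldots,S_s$, without replacement, and choose a uniform vector $\xvec^a$ from each $S_a$. Let $\wvec$ be a standard Gaussian vector in the orthogonal complement of $\xvec^1,\ldots,\xvec^s$. We show that each $S_a$ is split with probability at least $1/48$.

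Fix $a$, condition on the other $s-1$ sets and their chosen vectors, and let $B$ be the span of those vectors. With probability at least $(K/2-s)/K\geq1/4$ the set $S_a$ is not $B$-thin. Condition on such an $S_a$. Put $\xvec=\xvec^a$, and let $\yvec,\zvec$ be two further independent uniform vectors of $S_a$. Each of the events
\[
\yvec\in B+\R\xvec,\qquad \zvec\in B+\R\yvec,\qquad \xvec\in B+\R\zvec
\]
has probability less than $1/6$. If none occurs, the projections $\uvec^1,\uvec^2,\uvec^3$ of $\xvec,\yvec,\zvec$ on $B^\perp$ are pairwise linearly independent.

For such a triple, let $\varphi_i$ be the angle between the projections of the other two vectors on the orthogonal complement of $\uvec^i$. We claim that $\varphi_1+\varphi_2+\varphi_3\geq\pi$. If the three vectors are linearly independent, these are the angles of a spherical triangle. Otherwise $\alpha_1\uvec^1+\alpha_2\uvec^2+\alpha_3\uvec^3=0$ with all $\alpha_i\neq0$. Two of the coefficients, say $\alpha_2$ and $\alpha_3$, have the same sign, and then $\varphi_1=\pi$. This proves the claim.

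Given the triple, $(\wvec\cdot\yvec)(\wvec\cdot\zvec)<0$ holds with probability $\varphi_1/\pi$. Since $\xvec,\yvec,\zvec$ are exchangeable, it holds altogether with probability at least $\frac12\cdot\frac13$. Let $\rho\leq1/2$ be the fraction of $S_a$ on which our threshold function takes its less frequent value. Given $\wvec$, the last event has probability at most $2\rho$. Hence $\E\rho\geq1/12$, and so $\Prob(\rho\geq1/24)\geq1/12$. It follows that the expected number of split sets is at least $s/48$.

\smallskip
\noindent\emph{Case 2: for some $B$ of dimension at most $s$, at least $K/2$ of the sets are $B$-thin.}

In every $B$-thin set $S$ choose a \emph{core} $S'$ with
\[
|S'|\geq\max\{2,|S|/6\},\qquad \dim(B+\operatorname{span}S')\leq\dim B+2.
\]
For this take the vectors of $S$ in $B+\R\xvec$, adding one more vector of $S$ if there is only one. Starting from $B_0=B$, repeat the following step at most $s$ times: if some core has at least half of its vectors outside $B_{i-1}$, call it $S'_i$ and put $B_i=B_{i-1}+\operatorname{span}S'_i$. No core is selected twice.

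Suppose first that all $s$ steps are carried out. We construct, by induction on $i$, a vector $\wvec$ that is strictly positive on at least a sixth, and strictly negative on at least a sixth, of each of $S'_1,\ldots,S'_i$. For $i=s$ such a vector splits $s$ of the given sets.

Let $\wvec$ have this property for $i-1$, and put $T=S'_i\setminus B_{i-1}$. Choose $\uvec\perp B_{i-1}$ with $\uvec\cdot\yvec\neq0$ for all $\yvec\in T$. The vectors $\yvec/(\uvec\cdot\yvec)$, $\yvec\in T$, are all different. After a small perturbation, which preserves the property, we may therefore assume that $\wvec$ vanishes nowhere on $S'_i$ and that the ratios $(\wvec\cdot\yvec)/(\uvec\cdot\yvec)$, $\yvec\in T$, are all different. The vector $\wvec+\tau\uvec$ acts like $\wvec$ on $B_{i-1}$, which contains the earlier cores. As $\tau$ runs from $-\infty$ to $\infty$, its signs on $T$ change one at a time, each exactly once. The number of positive signs thus moves in unit steps from some $p$ to $|T|-p$, and it equals $\lfloor|T|/2\rfloor$ on some open interval of $\tau$. If $|T|\geq2$, both signs then occur at least $|T|/3\geq|S'_i|/6$ times. If $|T|=1$, then $|S'_i|=2$, and we choose $\tau$ so that the two signs on $S'_i$ are opposite. This completes the induction.

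Suppose next that the process stops earlier, at a subspace $A$. Then $\dim A\leq3s$, and $A$ contains more than half of every core. Hence $|S\cap A|\geq\max\{2,|S|/12\}$ for every $B$-thin set $S$. The matrix whose rows are the binary vectors in $A$ has rank at most $3s$, so these vectors are distinguished by some $3s$ or fewer coordinates. Apply the second part of Lemma \ref{l:random}, on these coordinates, to the sets $S\cap A$. It gives a random threshold function that splits each $B$-thin set with probability at least $1/(400\sqrt{3s})$. The expected number of split sets is at least $K/(800\sqrt{3s})=\Omega(K^{2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cube}]
Suppose that $k$ sets remain to be split. One application of Lemma \ref{l:split} decreases $k$ by $\Omega(k^{2/3})$, and therefore decreases $k^{1/3}$ by at least a positive constant. Thus there is a list of $O(k^{1/3})$ functions such that each of the $k$ sets is split by one of them.

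Let $\alpha=95/96$. We proceed in rounds, so that after round $j$ every cell has at most $\max\{1,n\alpha^j\}$ vectors. Before round $j$, fewer than $\alpha^{-j}$ cells violate this bound, and each of them has between 2 and $n\alpha^{j-1}$ vectors. Splitting them all establishes the bound and takes $O(\alpha^{-j/3})$ functions. We stop at the first $j$ with $\alpha^{-j}\geq K$. The costs form a geometric series with sum $O(K^{1/3})$.
\end{proof}

For $n>D^{3/2}$ it is better to use Theorem \ref{t:cube} only at the beginning and at the end.

\begin{theorem}\label{t:trans}
If $n\geq D^{3/2}$, then $W(n,D)=O\big(\sqrt D\log(2n/D^{3/2})\big)$.
\end{theorem}
\begin{proof}
Put $q=n/D^{3/2}$. By Theorem \ref{t:cube}, $O(\sqrt D)$ functions produce cells of size at most $q$, which leaves at most $nq$ pairs unseparated. Add $\lceil800\sqrt D\ln q\rceil$ independent functions from Lemma \ref{l:random}. A pair survives them with probability at most $q^{-2}$, so for some choice at most $n/q=D^{3/2}$ pairs survive. By Theorem \ref{t:cube}, the vectors that occur in these pairs are separated by $O(\sqrt D)$ further functions.
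\end{proof}

When $n$ is much larger than any polynomial in $D$, we treat each scale of distances separately, using Gaussian projections rounded to a grid as in \cite{datar04}. The saving comes from two observations. Close pairs may be numerous, but they have few possible difference vectors, so few directions are needed to detect them. Distant pairs need more directions, but a coarser grid suffices.

\begin{theorem}\label{t:multi}
$\displaystyle W(n,D)=O\Big(\sqrt{D\log n\log D}\ \log\Big(2+\frac{\log n}{\log D}\Big)\Big)$.
\end{theorem}
\begin{proof}
Fix a power of two $h\leq D$. We separate all pairs whose distance lies in $[h,2h)$. The set $V$ of their difference vectors has size at most $\min\{n^2,(2D+1)^{2h}\}$. Put
\[
t=2+\lceil\min\{2\log n,\ 2h\log(2D+1)\}\rceil,\qquad \Delta=\sqrt h/16,\qquad T=D(2t+4\ln4n).
\]
There are vectors $\gvec^1,\ldots,\gvec^t$ with the following properties:
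\begin{enumerate}
\item for every $\vvec\in V$, fewer than $t/2$ indices $i$ satisfy $|\gvec^i\cdot\vvec|<\Delta$;
\item for every $\xvec\in X_n$, $\sum_i(\gvec^i\cdot\xvec)^2\leq T$.
\end{enumerate}
Indeed, take independent standard Gaussian vectors. By (\ref{e:small}), the first property fails with probability at most $|V|2^t20^{-t/2}\leq|V|2^{-t}\leq1/4$. A chi-squared variable $\chi$ with $t$ degrees of freedom has $\E e^{\chi/4}=2^{t/2}$, so it exceeds $2t+4\ln4n$ with probability at most $1/(4n)$. As $\|\xvec\|_2^2\leq D$, the second property also fails with probability at most $1/4$.

Let $R=\sqrt{2T/t}$, and use the functions $[\gvec^i\cdot\xvec\geq m\Delta]$ for all $i$ and all integers $m$ with $|m|\leq R/\Delta+1$. Consider one of our pairs $\xvec,\yvec$. By the second property at most $t/2$ indices have $|\gvec^i\cdot\xvec|>R$. By the first property, some index therefore has both $|\gvec^i\cdot\xvec|\leq R$ and $|\gvec^i\cdot(\xvec-\yvec)|\geq\Delta$. One of the thresholds for this index separates the pair.

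Since $R\geq\Delta$ and $T=O(D\log n)$, the number of functions is
\[
O(tR/\Delta)=O\big(\sqrt{tT/h}\big)=O\Big(\sqrt{D\log n\cdot\min\{\log D,\ (\log n)/h\}}\Big).
\]
Now sum over $h$. Each term is $O(\sqrt{D\log n\log D})$, and the terms decrease geometrically once $h>\log n/\log D$.
\end{proof}

If a few collisions are tolerated, independent random hyperplanes are already optimal, as the next section will show.

\begin{theorem}\label{t:error}
Let $n\geq D^2$, $k=\ln n$ and $L=\ln(eD/k)$. If $\delta\geq2e^{-\sqrt{kL}}$, then $W_\delta(n,D)\leq\lceil2000\sqrt{DkL}\rceil$.
\end{theorem}
\begin{proof}
Note that $k,L\geq1$. Fix $\xvec\in X_n$. The number of vectors of $X_n$ at distance $j$ from $\xvec$ is at most $\min\{e^k,(eD/j)^j\}$. We claim that this is at most $e^{3\sqrt{jkL}}$. For $j\geq j_0=k/L$ we have $k\leq\sqrt{jkL}$. For $j<j_0$ we have $\ln(eD/j)\leq2L+\ln(j_0/j)$ and $\sqrt{j/j_0}\,\ln(j_0/j)\leq1$, so $j\ln(eD/j)\leq3L\sqrt{jj_0}=3\sqrt{jkL}$.

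Take $\lceil2000\sqrt{DkL}\rceil$ independent functions from Lemma \ref{l:random}. A given vector at distance $j$ lies in the cell of $\xvec$ with probability at most $e^{-5\sqrt{jkL}}$. Hence $\xvec$ shares its cell with probability at most
\[
\sum_{j\geq1}e^{-2\sqrt{jkL}}\leq e^{-\sqrt{kL}}\sum_{j\geq1}e^{-\sqrt j}\leq\delta.
\]
Averaging over the given distribution on $X_n$ completes the proof.
\end{proof}

\section{Difficulty of Encoding}

We now show that the bounds of the previous section are close to optimal.

\begin{theorem}\label{t:lower}
Let $\nu=n/\log n$, $k=\ln n$ and $L=\ln(eD/k)$.
\begin{enumerate}
\item If $\nu\leq2D^{3/2}$, then $W(n,D)=\Omega(\nu^{1/3})$.
\item If $\nu\geq2D^{3/2}$ and $n\leq D^2$, then $W(n,D)=\Omega\big(\sqrt D\log(\nu/D^{3/2})\big)$.
\item If $n\geq D^2$, then $W(n,D)\geq W_{1/2}(n,D)=\Omega(\sqrt{DkL})$.
\end{enumerate}
\end{theorem}

The hard sets are unions of clusters that generalize Example \ref{ex:star}. Let $q\geq2$ and $h\geq1$ be integers with $qh\leq D$, and fix $h$ disjoint blocks of $q$ coordinates each. Let $Z$ be the set of the $q^h$ binary vectors that have exactly one 1 in each block and are 0 outside the blocks. A cluster will be a subset of a translate $\cvec\oplus Z$.

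The first Lemma says that a fixed threshold function reveals little about a random translate. Its proof uses a random grouping of the coordinates, a device taken from Peres's bound on the noise sensitivity of threshold functions \cite{peres04}. Deducing an entropy bound from that result by concavity would lose a logarithmic factor, so we prove a tail bound instead.

\begin{lemma}\label{l:entropy}
Let $f$ be a threshold function, and let $p(\cvec)$ be the fraction of $\zvec\in Z$ with $f(\cvec\oplus\zvec)\neq f(\cvec)$. If $\cvec$ is uniform in $\{0,1\}^D$, then the binary entropy of $p(\cvec)$ satisfies $\E H(p(\cvec))\leq52/\sqrt q$.
\end{lemma}
\begin{proof}
Let $f(\xvec)=[\avec\cdot\xvec\geq\theta]$. Order each block at random, independently of the others and of $\cvec$, and let $\zvec^i\in Z$ select the $i$-th coordinate of every block. The supports of $\zvec^1,\ldots,\zvec^q$ are disjoint. Let $s$ be the number of $i$ with $f(\cvec\oplus\zvec^i)\neq f(\cvec)$. We first show that
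\begin{equation}\label{e:tail}
\Prob(s\geq t)\leq3/\sqrt t\qquad\text{for all }t>0.
\end{equation}
It suffices to consider integers $1\leq t\leq q$. Fix the $\zvec^i$. The distribution of $\cvec$ is unchanged if we replace it by $\cvec\oplus y_1\zvec^1\oplus\cdots\oplus y_q\zvec^q$, with $\yvec$ uniform in $\{0,1\}^q$. For fixed $\cvec$, the value of $f$ at this vector has the form $[\sum_ib_iy_i\geq\theta']$, and $s$ is the number of bits $y_i$ whose flip changes the value. Renumber so that $|b_1|\geq\cdots\geq|b_q|$. If $s\geq t$, one of these bits has index at least $t$. Then $b_t\neq0$ and $|\sum_ib_iy_i-\theta'|\leq|b_t|$. Fixing $y_{t+1},\ldots,y_q$ and applying (F2) to three intervals gives (\ref{e:tail}).

Next fix $\cvec$ and write $p=p(\cvec)$. Each $\zvec^i$ is uniform in $Z$, so $s$ has mean $qp$. For $i\neq j$, the vector $\zvec^j$ arises from $\zvec^i$ by moving the 1 of each block, independently, to a uniformly chosen other position. The transition matrix is the $h$-th tensor power of a symmetric matrix with eigenvalues $1,-\frac1{q-1},\ldots,-\frac1{q-1}$. On functions of mean zero it therefore has norm at most $1/(q-1)$. Hence any two of the indicators that make up $s$ have covariance at most $p/(q-1)$, and $s$ has variance at most $2qp$. If $qp\geq16$, Chebyshev's inequality gives $s\geq qp/2$ with probability at least $1/2$.

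Together with (\ref{e:tail}) this yields, for $\lambda\geq16/q$,
\[
\Prob(p(\cvec)\geq\lambda)\leq2\,\Prob(s\geq q\lambda/2)\leq9/\sqrt{q\lambda}.
\]
For smaller $\lambda$ the final bound exceeds 1 and is trivial. Since $H(p)\leq p\log(e/p)=\int_0^p\log(1/\lambda)\,d\lambda$,
\[
\E H(p(\cvec))\leq\int_0^1\frac{9\log(1/\lambda)}{\sqrt{q\lambda}}\,d\lambda=\frac{36\log e}{\sqrt q}\leq\frac{52}{\sqrt q}.\qedhere
\]
\end{proof}

An encoder may depend on the given set, so we need clusters that are hard for all threshold functions at once. Denote by $H_f(S)$ the entropy of $f(\xvec)$ when $\xvec$ is uniform in $S$.

\begin{lemma}\label{l:clusters}
Let $q,h$ be as above, and let $m,u,n$ be positive integers with $2\leq u\leq q^h$ and $mu\leq n$. There are sets $S_1,\ldots,S_m\subseteq\{0,1\}^D$ of $u$ vectors each such that every threshold function $f$ satisfies
\[
\frac1m\sum_{a=1}^mH_f(S_a)\leq\gamma,\qquad\text{where }\gamma=\frac{104}{\sqrt q}+\frac{8\ln(2n^D)}{m}.
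\]
\end{lemma}
\begin{proof}
Choose the $S_a$ independently, each as a uniform $u$-element subset of a uniform translate of $Z$. By concavity of the entropy and Lemma \ref{l:entropy}, $\E H_f(S_a)\leq52/\sqrt q$ for every fixed $f$. Put $M=\E\max_f\sum_aH_f(S_a)$, and let $\sigma_1,\ldots,\sigma_m$ be independent random signs. The standard symmetrization inequality gives
\[
M\leq\frac{52m}{\sqrt q}+2\,\E\max_f\sum_a\sigma_aH_f(S_a).
\]
By Massart's lemma, if $\vvec$ ranges over $\Pi$ vectors of Euclidean norm at most $R$, then $\E\max_\vvec\sum_a\sigma_av_a\leq R\sqrt{2\ln\Pi}$; see \cite[Chapter 26]{shalev14} for both inequalities. Given the clusters, (F1) shows that there are at most $\Pi=2n^D$ different vectors $(H_f(S_a))_a$. Since $H_f(S_a)^2\leq H_f(S_a)$, Jensen's inequality now gives
\[
M\leq\frac{52m}{\sqrt q}+\sqrt{8M\ln\Pi}\leq\frac{52m}{\sqrt q}+\frac M2+4\ln\Pi.
\]
Thus $M\leq m\gamma$, and some choice of the clusters is as required.
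\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We may assume that $n$ exceeds a large constant. Take clusters as in Lemma \ref{l:clusters}, with $m=\lfloor n/u\rfloor$. Their union has at most $n$ vectors. Let $a$ be a uniform index and $\xvec$ a uniform vector of $S_a$. For any two-layer BTN $\fvec$ with $d$ outputs, subadditivity of entropy gives $H(\fvec(\xvec)\mid a)\leq d\gamma$.

If $\fvec$ is a perfect encoder for the union, the left side equals $\log u$. If $\fvec$ is injective on a set $Y$ of probability at least $1/2$, then conditioning on whether $\xvec\in Y$ shows that $H(\xvec\mid\fvec(\xvec),a)\leq1+\frac12\log u$. Consequently
\begin{equation}\label{e:lower}
W(n,D)\geq\frac{\log u}{\gamma},\qquad W_{1/2}(n,D)\geq\frac{\frac12\log u-1}{\gamma}.
\end{equation}
It remains to choose the parameters.

For the first assertion, work in dimension $D'=\min\{D,\lfloor\nu^{2/3}\rfloor\}=\Theta(\nu^{2/3})$, and take $q=D'$, $h=1$, $u=2$. Then $\gamma=O(1/\sqrt{D'}+D'/\nu)=O(\nu^{-1/3})$.

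For the second, take $q=D$, $h=1$ and $u=\lfloor\nu/D^{3/2}\rfloor$, which lies between 2 and $D$. Then $m=\Omega(D^{3/2}\log n)$, and $\gamma=O(1/\sqrt D)$.

For the third, take $h=\lceil k/(20L)\rceil$, $q=\lfloor D/h\rfloor$ and $u=\lfloor n^{1/20}\rfloor$. We have $2h\leq k/10+2\leq k/e$, so $q\geq D/(2h)\geq e^L$ and $q^h\geq e^{k/20}\geq u$. We also have $L\leq\ln D\leq k/2$, so $h\leq k/L$ and $q\geq DL/(2k)$. Finally $m\geq D^{3/2}\log n$, because $D^{3/2}\leq n^{3/4}$. Therefore $\gamma=O(1/\sqrt q)=O(\sqrt{k/(DL)})$, whereas $\frac12\log u-1=\Omega(k)$.

In each case (\ref{e:lower}) gives the assertion.
\end{proof}

\begin{corollary}\label{c:two}
The following hold.
\begin{enumerate}
\item With $\mu=\min\{n^{1/3},\sqrt{D\log n}\}$, we have $W(n,D)=\Omega(\mu/\sqrt{\log2\mu})$ and $W(n,D)=O(\mu(\log2\mu)^{3/2})$.
\item If $D^{3/2}\log^2D\leq n\leq D^a$, then $W(n,D)=\Theta(\sqrt D\log(2n/D^{3/2}))$, with constants depending only on $a$.
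\item If $n\geq D^2$ and $2e^{-\sqrt{\ln n}}\leq\delta\leq1/2$, then $W_\delta(n,D)=\Theta\big(\sqrt{D\log n\log(2D/\log n)}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bound in the first assertion is Theorem \ref{t:cube} if $\mu=n^{1/3}$. Otherwise $\mu\geq\sqrt D$, and it follows from Theorem \ref{t:multi} and $\log n\leq D$. If $n\geq D^2$, Theorem \ref{t:lower} gives $W(n,D)=\Omega(\mu)$. If $n<D^2$, it gives $\Omega(\min\{\nu^{1/3},\sqrt D\})=\Omega(\mu/\sqrt{\log n})$, and in this case $\mu\geq n^{1/4}$.

The upper bound in the second assertion is Theorem \ref{t:trans}. For the lower bound we may assume that $D$ is large. If $n\leq D^2$, use the second part of Theorem \ref{t:lower} and $\nu/D^{3/2}\geq\frac12(n/D^{3/2})^{1/2}$. If $D^2\leq n\leq D^a$, use the third part, in which $k$ and $L$ are both of order $\log D$.

The last assertion combines Theorems \ref{t:error} and \ref{t:lower}.
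\end{proof}

\begin{remark}
For $n=2^{\rho D}$, an unrestricted encoder attains the compression ratio $d/D=\rho$, up to rounding. The Corollary shows that the optimal worst-case ratio for one layer of threshold functions, with vanishing error, is $\Theta(\sqrt{\rho\log(2/\rho)})$. Note also that the vertices of the cube, centered and scaled to unit length, are at mutual Euclidean distance at least $\eta=2/\sqrt D$. The case $n=D^2$ therefore shows that the $O(\eta^{-1}\log n)$ separating hyperplanes of \cite{rajput21} are necessary in general.
\end{remark}

\section{Encoding with More Layers}

With more layers the code can be made as short as $\lceil\log n\rceil$ bits. We show that the size of the encoder is then governed by two costs: that of separating the vectors in the first step, and that of storing a perfect hash function.

\begin{theorem}\label{t:deep}
Let $\lceil\log n\rceil\leq d<D$ and $Q=\max\{2,n^2/2^d\}$. For an absolute constant $C$,
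\[
\Omega\Big(W(n,D)+\frac{n}{\sqrt{d2^d}}\Big)\leq N(n,D,d)\leq O\Big(W(n,D)+\sqrt{\frac{Q}{\log Q}}+(\log n)^C\Big).
\]
\end{theorem}

The upper bound uses two auxiliary constructions. The first reduces the hidden layer of \cite[Theorem 9]{melkman20}; a layer of the same width appears in \cite{harel24}. The second is due to Lupanov \cite{lupanov73}, and we include a proof because we need a layered network.

\begin{lemma}\label{l:three}
Given $X_n$ there is a three-layer perfect encoder with $O(\sqrt D\log n)$ hidden nodes and $\lceil3\log n\rceil$ output nodes.
\end{lemma}
\begin{proof}
Construct the outputs independently, as follows. Take a standard Gaussian $\gvec$, and a hidden node $[\gvec\cdot\xvec\geq\theta]$ for every multiple $\theta$ of $1/16$ in $[-10\sqrt D,10\sqrt D]$. Call these nodes $h_1,h_2,\ldots$ in increasing order of $\theta$. Assign independent random bits $b_0,b_1,\ldots$ to the intervals into which the thresholds cut the line. The output $[b_0+\sum_i(b_i-b_{i-1})h_i\geq1]$ is the bit of the interval containing $\gvec\cdot\xvec$. A pair that is good, in the sense of the proof of Lemma \ref{l:random}, lies in two different intervals. Each output thus separates a given pair with probability at least $0.46$, and $n^2\,0.54^{3\log n}<1$.
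\end{proof}

\begin{lemma}\label{l:table}
Every Boolean function of $b$ variables is computed by a BTN with a bounded number of layers and $O(\sqrt{2^b/(b+1)})$ nodes.
\end{lemma}
\begin{proof}
We may assume that $b$ is large. Let $\sigma$ be the power of two in $(b/16,b/8]$. Adding a dummy variable if necessary, write the input as $(i,j,\ell)$ with $0\leq\ell<\sigma$ and $0\leq i,j<r$, where $r=\Theta(\sqrt{2^b/b})$ is a power of two. The desired value is bit $\ell$ of a word $T(i,j)\in\{0,1\}^\sigma$.

Choose independent uniform words $M_j$. For fixed $i$ and $v$, the number of $j$ with $T(i,j)\oplus M_j=v$ is binomial with mean $r/2^\sigma\geq2^{b/4}$. By Chernoff's bound we can fix the $M_j$ so that all these numbers are at most $2r/2^\sigma$. Create $2r$ slots, with $2r/2^\sigma$ of them labeled by each word. For every $i$ we can now assign different slots to the different $j$, so that the slot of $j$ has label $T(i,j)\oplus M_j$. Let $J_s(i)$ be the $j$ assigned to slot $s$, or $-1$ if there is none.

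The second layer copies the input and computes the indicators of all values of $i$ and of $j$. The numbers $j$ and $J_s(i)$ and the bits of $M_j$ are linear functions of this layer. The third layer holds $\ell$, $M_j$, and the nodes $[j\geq J_s(i)]$ and $[j\geq J_s(i)+1]$ for every $s$. The difference of these two nodes is 1 for the slot assigned to $j$, and 0 for all other slots. Each bit of the label of that slot is therefore a linear function of the third layer. The fourth layer holds the label, $M_j$ and $\ell$. From these the desired value is obtained as a disjunction of $2\sigma$ conjunctions. The total number of nodes is $O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:deep}]
\emph{Lower bound.} Put $N=N(n,D,d)$. The first two layers of a perfect encoder form a perfect encoder, so $N\geq W(n,D)\geq\log n$. For the other term we may assume that $d\leq2\log n$, and we use the counting argument for perfect hash families, cf.\ \cite{fredman84}. Let $U$ be the set of the $2^{d+1}$ vectors supported on the first $d+1$ coordinates. By Maclaurin's inequality, applied to the sizes of the fibers, a map from $U$ to at most $2^d$ values is injective on at most $\binom{2^d}{n}2^n$ of the $n$-element subsets of $U$. This is a fraction
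\[
\prod_{i<n}\frac{2^{d+1}-2i}{2^{d+1}-i}\leq\exp\Big(-\frac{n(n-1)}{2^{d+2}}\Big)
\]
of all such subsets. Hence BTNs with at most $N$ nodes compute at least $\exp(n(n-1)/2^{d+2})$ different maps on $U$.

On the other hand, there are at most $2^N$ choices for the sizes of the layers. Each node has at most $\max\{N,d+1\}\leq3N$ relevant inputs. Given the earlier layers, (F1) leaves at most $2\cdot2^{3N(d+1)}$ possibilities for its values on $U$. The number of maps is thus $2^{O(dN^2)}$, and $N=\Omega(n/\sqrt{d2^d})$.

\smallskip
\emph{Upper bound.} Start with a two-layer perfect encoder with $W=W(n,D)$ outputs, and apply Lemma \ref{l:three} to its image. This takes $W+O(\sqrt W\log n)=O(W+\log^2n)$ nodes and produces a set $Y_1$ of $n$ different words of length $\lceil3\log n\rceil$. If $d\geq\lceil3\log n\rceil$ we are done, so assume otherwise.

The rest of the network consists of a bounded number of stages of two kinds. A stage of the first kind is a Boolean circuit of size $(\log n)^{O(1)}$, which remains of such size when copy nodes are inserted to make it layered. A stage of the second kind reads one bit from each of several tables, in parallel, by Lemma \ref{l:table}, and copies the bits that are needed later. Since $b+1\leq(j+1)(b-j+1)$ for $0\leq j\leq b$, reading a table with $O(1+Q/2^j)$ entries costs
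\begin{equation}\label{e:table}
O\Big(1+\sqrt{j+1}\;2^{-j/2}\sqrt{Q/\log Q}\Big)
\end{equation}
nodes.

Put $t=\max\{d,\lceil\log n\rceil+4\}$. We first map $Y_1$ injectively to $t$ bits by a cascade of hash functions, in the spirit of \cite{limasset17}. At level $i\geq1$ we have a nonempty set $Y_i$ of at most $n_i=n/4^{i-1}$ words; note that $2^{t-i}\geq8n_i$. Let $A_i$ be a random affine map over $GF(2)$ to $t-i$ bits. Its values at any three different words are independent and uniform. Let $b_i\geq0$ be the least integer with $2^{b_i}\geq4n_i^2/2^{t-i}$, so that $b_i\leq t-i$. The \emph{bucket} of $\yvec$ is the string of the first $b_i$ bits of $A_i(\yvec)$. A bucket is \emph{bad} if it contains two words of $Y_i$ with the same value of $A_i$.

Fix $\yvec\in Y_i$. Distinguishing whether or not $\yvec$ is one of the two colliding words, we see that its bucket is bad with probability at most
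\[
\frac{n_i}{2^{t-i}}+\frac{n_i^2}{2}\cdot\frac{1}{2^{t-i}\,2^{b_i}}\leq\frac14.
\]
We can therefore fix $A_i$ so that the set $Y_{i+1}$ of words of $Y_i$ in bad buckets has at most $n_{i+1}$ elements. After $O(\log n)$ levels no word remains. The code of $\yvec$ is the string $1^{i-1}0A_i(\yvec)$, where $i$ is the first level at which its bucket is not bad. These codes have length $t$ and are all different. The table of bad buckets at level $i$ has $2^{b_i}=O(1+Q/8^i)$ entries. By (\ref{e:table}), reading all the tables costs $O(\sqrt{Q/\log Q}+\log n)$ nodes, and the remaining computations are of the first kind.

If $t=d$ we are done. Otherwise $2^t=O(n)=O(Q)$, and we replace each code $v$ by the number of smaller codes, which fits into $d$ bits. This number is a sum of $t$ terms. The $j$-th term, $0\leq j<t$, counts the smaller codes whose first difference from $v$ is in the bit of weight $2^j$. It is at most $2^j$, and it depends only on the leading $t-j$ bits of $v$. It can thus be read from $j+1$ tables of $2^{t-j}$ entries each. Since $\sum_j(j+1)^{3/2}2^{-j/2}$ converges, (\ref{e:table}) bounds the total cost by $O(\sqrt{Q/\log Q}+\log^2n)$. Adding the terms is a stage of the first kind.
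\end{proof}

\begin{corollary}\label{c:deep}
Let $\lceil\log n\rceil\leq d<D$, and let $a$ and $\varepsilon$ be positive constants.
\begin{enumerate}
\item If $n\leq D^a$, then $N(n,D,d)=\Theta\big(W(n,D)+n/\sqrt{d2^d}\big)$.
\item If $d\leq(\frac43-\varepsilon)\log n$, then $N(n,D,d)=\Theta(n/\sqrt{d2^d})$, independently of $D$. In particular, $N(n,D,\lceil\log n\rceil)=\Theta(\sqrt{n/\log n})$.
\end{enumerate}
The implied constants depend only on $a$ and $\varepsilon$, respectively.
\end{corollary}
\begin{proof}
In the first case Corollary \ref{c:two} gives $W(n,D)=\Omega(n^\beta)$ for some $\beta=\beta(a)>0$. This term absorbs $(\log n)^C$, and it absorbs $\sqrt{Q/\log Q}$ unless $Q>\max\{2,n^{2\beta}\}$. If $Q$ is that large, then $Q=n^2/2^d$ and $\log Q=\Theta(d)$. In the second case $Q\geq n^{2/3+\varepsilon}$, so again $\log Q=\Theta(d)$, and by Theorem \ref{t:cube} the term $\sqrt{Q/\log Q}$ dominates the others.
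\end{proof}

\begin{remark}
It was suggested in \cite{melkman20} that decoding is harder than encoding. For $d=\lceil\log n\rceil\leq(D-1)/3$, some sets require a decoder with $\Omega(\sqrt{Dn/\log n})$ nodes \cite[Theorem 4]{akutsu21}. By Corollary \ref{c:deep}, this exceeds the worst-case size of an optimal encoder by a factor $\Omega(\sqrt D)$.
\end{remark}

\section{Conclusion}

We have determined the compressive power of a single layer of Boolean threshold functions, up to logarithmic factors, for every number of vectors and every dimension. We have also shown that this quantity, together with the cost of perfect hashing, governs the size of encoders of any depth. Since every perfect autoencoder begins with a two-layer perfect encoder, the lower bounds on $W(n,D)$ apply to the first hidden layer of every layered Boolean threshold autoencoder.

Two logarithmic gaps remain for $W(n,D)$. For $n\leq D^{3/2}$, and slightly beyond, our bounds differ by a factor of at most $O((\log n)^{1/3})$. For $n$ superpolynomial in $D$ they match when a small error is permitted, but for perfect encoding they differ by a factor $O(\log\log n)$ if $\log n\leq D^{1-\varepsilon}$, and by $O((\log D)^{3/2})$ in general. In particular, we do not know whether $2^{o(D)}$ vectors can always be encoded perfectly by $o(D)$ threshold functions.

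It would also be of interest to know how large the weights in Theorem \ref{t:cube} have to be, and how much is gained when later layers are allowed to read the input directly.

\end{document}
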